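\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{\bf Null controllability of heat equations under time-varying control bounds:
a necessary and sufficient condition and two-sided cost estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet heat equation on a smooth bounded domain, controlled from a
nonempty open set which is not dense. The control obeys $\|u(t)\|_{L^2}\le M(t)$, where
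$M$ is an arbitrary measurable function with values in $[0,1]$. We prove that every
initial state can be steered to zero in finite time if and only if
$\int_0^\infty M(t)e^{\lambda_1t}dt=\infty$ and
$\liminf_{\tau\to\infty}\Lambda(\tau,\infty)/\tau<\infty$. Here $\lambda_1$ is the first
eigenvalue, and $\Lambda$ is an explicit functional of $M$ which involves neither the
domain nor the control region. Under the second condition we determine exactly which
states can be steered to zero. On a finite time interval the same functional gives the
logarithm of the worst-case cost of null control, up to multiplicative and additive
constants independent of $M$. This applies in particular to every measurable set of
control times, and it extends to small target balls.
\end{abstract}

\medskip
\noindent{\bf Keywords:} Heat equation, time-varying control bound, null controllability,
optimal time control problem, control cost, measurable set of times

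\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J20, 93B05, 93B07

\section{Introduction}

Throughout the paper $\Omega\subset\mathbb R^N$, $N\ge1$, is a smooth, bounded and
connected open set, and $\omega\subset\Omega$ is a nonempty open set with
$\Omega\setminus\overline\omega\ne\emptyset$. The system under study is
\begin{equation}\label{sys}
\begin{cases}
\partial_ty-\Delta y=\chi_\omega u &\text{in }\Omega\times(0,\infty),\\
y=0 &\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Its solution is written $y(t;u,y_0)$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to the real space $L^2(\Omega)$. We write $A=-\Delta$
for the Dirichlet Laplacian, $0<\lambda_1<\lambda_2\le\cdots$ for its eigenvalues, and
$(e_j)$ for a corresponding orthonormal basis of eigenfunctions.

By a \emph{bound} we mean a measurable function $M:(0,\infty)\to[0,1]$. Any nonnegative
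bounded measurable function is reduced to this case by scaling $y$ and $u$. The admissible
controls and the null-controllable states are
\begin{align*}
\cU_M&=\{u\in L^\infty(0,\infty;L^2(\Omega)):\ \|u(t)\|\le M(t)\text{ for a.e. }t\},\\
\cN_M&=\{y_0\in L^2(\Omega):\ y(T;u,y_0)=0\text{ for some }T<\infty\text{ and }u\in\cU_M\}.
\end{align*}

Optimal time, target and norm problems for \eqref{sys} have mostly been studied for
constant bounds; see \cite{Wang08,WangXu,WangZhang}. Chen, Wang and Yang \cite{CWY}
considered bounds that vary in time. Assuming that a ball of radius $\e>0$ about the
origin can be reached, they showed that the optimal control saturates the bound. They also
observed that such a ball is always reached on a long horizon, because free solutions
decay. This is no longer so for $\e=0$. By weak$^*$ compactness, the problem of reaching
the origin in the least time has a solution precisely when $y_0\in\cN_M$. Thus the first
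question about that problem is the following.
\begin{center}
\emph{For which bounds $M$ can every initial state be steered exactly to zero?}
\end{center}

A positive constant bound has this property: one waits until the state is small and then
uses null controllability \cite{LR,FI}. See \cite{PWZ,PZ} for related results on general
autonomous systems. In finite dimensions the question is answered by a duality criterion
going back to Conti \cite{Conti}; see also \cite{SB}. For every spectral truncation of
\eqref{sys}, that criterion reads
\begin{equation}\label{int}
\int_0^\infty M(t)e^{\lambda_1t}\,dt=\infty .
\end{equation}
Condition \eqref{int} would also be sufficient if the control acted on all of $\Omega$.
One could then use $u(t)=-M(t)e^{\lambda_1t}e^{-tA}y_0/\int_0^TM(s)e^{\lambda_1s}ds$ on
$(0,T)$, with $T$ large. For a localized control, however, a second condition is needed.

To state it, consider sequences of triples $(a_n,b_n,\mu_n)$, $n=0,1,\dots$, with
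$a_n<b_n$ and $\mu_0\ge1$, such that
\begin{equation}\label{lad}
\int_{a_n}^{b_n}M(t)\,dt\ge e^{-\mu_n},\qquad \mu_{n+1}\ge2\mu_n,\qquad
a_{n+1}-b_n\ge\frac{\mu_{n+1}}{\mu_n^2}.
\end{equation}
Let $0\le\tau<T\le\infty$. An infinite sequence of this kind is a \emph{ladder in}
$(\tau,T)$ if $a_0\ge\tau$ and $\sup_nb_n$ is finite and at most $T$. With
$\inf\emptyset=\infty$, put
\[
\Lambda(\tau,T)=\inf\{\mu_0:\ (a_n,b_n,\mu_n)_{n\ge0}\text{ is a ladder in }(\tau,T)\}.
\]
This number depends only on the restriction of $M$ to $(\tau,T)$. The second condition is
\begin{equation}\label{L}
\liminf_{\tau\to\infty}\frac{\Lambda(\tau,\infty)}{\tau}<\infty .
\end{equation}

\begin{theorem}\label{T1}
Let $M$ be a bound. Then $\cN_M=L^2(\Omega)$ if and only if both \eqref{int} and
\eqref{L} hold. More precisely, we have the following alternative.
\begin{enumerate}
\item[\rm(i)] If \eqref{L} holds, then
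$F=\operatorname{span}\{e_j:\int_0^\infty M(t)e^{\lambda_jt}dt<\infty\}$ has finite
dimension, and $y_0\in\cN_M$ if and only if
\begin{equation}\label{cyl}
\langle y_0,z\rangle<\int_0^\infty M(t)\|\chi_\omega e^{tA}z\|\,dt
\quad\text{for all }z\in F\setminus\{0\}.
\end{equation}
\item[\rm(ii)] If \eqref{L} fails, then for each $y_0\ne0$ we have $\rho y_0\notin\cN_M$
for all sufficiently large $\rho$.
\end{enumerate}
\end{theorem}

Hence $\cN_M$ either contains a closed subspace of finite codimension or contains no
line. Which case occurs does not depend on $\Omega$ or $\omega$. Moreover, a bound that
steers all states to zero from one non-dense open set does so from every nonempty open
set.

\medskip

We turn to a fixed horizon $T<\infty$, with the control switched on at time $\tau$ as in
\cite{CWY,WangXu}. For $0\le\e<1$, define the cost
\[
\cC(\tau,\e;y_0)=\inf\{\rho\ge0:\ \|y(T;\rho\chi_{(\tau,T)}u,y_0)\|\le\e
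\text{ for some }u\in\cU_M\}.
\]
The optimal time and the optimal target of \cite{CWY}, for the constraint
$\|u(t)\|\le\rho M(t)$, are the supremum of the $\tau$ and the infimum of the $\e$ for
which $\cC\le\rho$.

For $0<\e<1$, an \emph{$\e$-ladder in} $(\tau,T)$ is a finite sequence
$(a_n,b_n,\mu_n)_{0\le n\le k}$ as in \eqref{lad}, with $a_0\ge\tau$ and
\begin{equation}\label{elad}
\mu_k^2(T-b_k)\ge\max\{2\mu_k,\ln(1/\e)\}.
\end{equation}
Let $\Lambda_\e(\tau,T)$ be the infimum of $\mu_0$ over these sequences, and put
$\Lambda_0=\Lambda$. Every sufficiently long initial segment of a ladder is an
$\e$-ladder, so $\Lambda_\e\le\Lambda$.

\begin{theorem}\label{T2}
There are constants $0<\eta<K$, depending only on $\Omega$ and $\omega$, such that the
following holds for every $0<T<\infty$.
\begin{enumerate}
\item[\rm(i)] For every bound $M$, every $\tau\in[0,T)$, $\e\in[0,1)$ and $\|y_0\|\le1$,
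\[
\cC(\tau,\e;y_0)\le e^{K\Lambda_\e(\tau,T)}.
\]
\item[\rm(ii)] Let $\|y_0\|=1$ and $\tau_0\in[0,T)$, and assume that $\tau_0>0$ or
$y_0=e_1$. There is $c\in(0,1)$, depending only on $\Omega,\omega,T,\tau_0,y_0$, such
that for every bound $M$, every $\tau\in[\tau_0,T)$ and $\e\in[0,c]$,
\[
\cC(\tau,\e;y_0)\ge c\,e^{\eta\Lambda_\e(\tau,T)}.
\]
\end{enumerate}
In particular the null control cost $\cC_M=\sup_{\|y_0\|\le1}\cC(0,0;y_0)$ satisfies
\[
c\,e^{\eta\Lambda(0,T)}\le\cC_M\le e^{K\Lambda(0,T)},
\]
with $c>0$ independent of $M$.
\end{theorem}

When $M$ is the indicator of an interval of small length $h$, the last estimate says that
$\ln\cC_M$ has order $1/h$. This is classical, and the lower bound in general geometry is
due to Miller \cite{Miller}. Even in that case the best exponent depends on the geometry
in a delicate way; see \cite{LL} and the recent work \cite{BHT}. We do not try to make
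$\eta$ and $K$ agree.

When $M=\chi_E$ for a set $E$ of positive measure, the finiteness of $\cC_M$ is Wang's
theorem \cite{Wang08}, from which he derived the bang-bang property for the target
$\{0\}$. It has been extended to potentials and to space-time sets in \cite{PW,AEWZ,WZ26}.
These works bound the cost from above. To our knowledge, a matching lower bound for each
individual set $E$, or for each bound $M$, was not known. The next corollary shows that
the arrangement of the control times matters as well as their measure.

\begin{corollary}\label{C}
\begin{enumerate}
\item[\rm(i)] Suppose that the bound $M$ is nonincreasing, or that $M(t)\ge e^{-Bt}$ for
some $B>0$ and all large $t$. Then $\cN_M=L^2(\Omega)$ if and only if \eqref{int} holds.
\item[\rm(ii)] Let $\theta>1$ and $0<\beta\le\lambda_1$, and let $M$ be the indicator of
$\bigcup_{i\ge1}[\theta^i,\theta^i+e^{-\beta\theta^i}]$. Then \eqref{int} holds, but
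$\cN_M=L^2(\Omega)$ if and only if $\theta<2$.
\item[\rm(iii)] Fix $0\le t_1<\dots<t_k<T$, and let $M$ be the indicator of
$\bigcup_{i=1}^k[t_i,t_i+h]$. For all small $h$, $\ln\cC_M$ lies between two positive
constant multiples of $h^{-1/2^{k-1}}$.
\end{enumerate}
\end{corollary}

A ladder is a timetable for the iteration of Lebeau and Robbiano \cite{LR}, which was
adapted to measurable sets of times in \cite{Wang08}. On $(a_n,b_n)$ one removes the
frequencies up to order $\mu_n$, and on $(b_n,a_{n+1})$ one lets the remainder decay. A
similar gain appears for impulse controls in \cite{PWX}. Our sufficiency statements and
upper bounds come from this known method.

The new point is the converse. Up to constants in the exponents, \emph{no control does
better than this iteration, whatever the bound $M$}. From the absence of a ladder we
construct a solution of the adjoint equation which is repeatedly hidden from $\omega$ by
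adding higher frequencies. Each addition is made just before $M$ has accumulated enough
mass to detect the solution. We do not treat unbounded $M$, boundary controls or
time-dependent coefficients.

Section 2 contains this construction and the proof of Theorem \ref{T1}. Theorem \ref{T2}
is proved in Section 3, and Corollary \ref{C} in Section 4.

\section{Proof of Theorem \ref{T1}}

Let $H_\sigma=\operatorname{span}\{e_j:\lambda_j\le\sigma^2\}$, and let $P_\sigma$ be the
orthogonal projection onto $H_\sigma$. Fix an open ball $G$ with
$\overline G\subset\Omega\setminus\overline\omega$, and put
$d=\min\{1,\operatorname{dist}(G,\omega)\}>0$.

We use two known facts. The first is the spectral inequality \cite{LR,LZ,JL}, applied to
$\omega$ and to $G$: there is $C_0\ge1$ such that
\begin{equation}\label{spec}
\|z\|\le e^{C_0\sigma}\|\chi_\omega z\|,\qquad \|z\|\le e^{C_0\sigma}\|\chi_Gz\|
\qquad(\sigma\ge1,\ z\in H_\sigma).
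\end{equation}
The second is the finite speed of propagation for the wave equation:
\begin{equation}\label{speed}
\chi_\omega\cos(r\sqrt A)\chi_G=0\qquad(|r|<d).
\end{equation}

An \emph{adjoint solution} on $[0,T]$ or $[0,\infty)$ is a continuous
$L^2(\Omega)$-valued function with $\varphi(s)=e^{-(t-s)A}\varphi(t)$ for $s\le t$. An
example is $e^{tA}z$ with $z\in H_\sigma$. The norm of an adjoint solution is
nondecreasing in time, and
\begin{equation}\label{high}
\|(I-P_\sigma)\varphi(s)\|\le e^{-\sigma^2(t-s)}\|\varphi(t)\|\qquad(s\le t).
\end{equation}
Duhamel's formula gives
\begin{equation}\label{dual}
\langle y(T;u,y_0),\varphi(T)\rangle=\langle y_0,\varphi(0)\rangle
+\int_0^T\langle u(t),\chi_\omega\varphi(t)\rangle\,dt .
\end{equation}

The first two lemmas produce controls.

\begin{lemma}\label{fin}
Let $0\le a<b<\infty$, $\sigma\ge1$ and $\rho\ge0$. Suppose that the state at time $a$
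satisfies
\[
\langle y(a),z\rangle\le\rho\int_a^bM(t)\|\chi_\omega e^{(t-a)A}z\|\,dt
\quad\text{for all }z\in H_\sigma .
\]
Then there is a control on $(a,b)$ with $\|u(t)\|\le\rho M(t)$ and $P_\sigma y(b)=0$.
\end{lemma}

\begin{proof}
The vectors $-\int_a^be^{(t-a)A}P_\sigma\chi_\omega u(t)\,dt$ with
$\|u(t)\|\le\rho M(t)$ form a compact convex subset of $H_\sigma$. Its support function is
the right-hand side of the assumed inequality. So the set contains $P_\sigma y(a)$, and
the corresponding control gives $P_\sigma y(b)=0$.
\end{proof}

\begin{lemma}\label{up}
Put $K=(C_0+1)^2$. Let $(a_n,b_n,\mu_n)$ be a ladder or an $\e$-ladder, and suppose that
$\|y(a_0)\|\le e^{-K\mu_0}$. Then there is $u\in\cU_M$, vanishing outside the intervals
$(a_n,b_n)$, such that
\begin{equation}\label{decay}
\|y(t)\|\le e^{-K\mu_n^2(t-b_n)}\qquad(b_n\le t\le a_{n+1}).
\end{equation}
For the last index of an $\e$-ladder, this holds for all $t\ge b_n$. For a ladder,
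$y(\sup_nb_n)=0$.
\end{lemma}

\begin{proof}
Assume that $\|y(a_n)\|\le e^{-K\mu_n}$. Put $\sigma=(C_0+1)\mu_n$ and
$m=\int_{a_n}^{b_n}M\,dt$. Then $e^{C_0\sigma}\|y(a_n)\|\le e^{-\sigma}\le e^{-\mu_n}\le m$.
By \eqref{spec}, Lemma \ref{fin} applies on $(a_n,b_n)$ with
$\rho=e^{C_0\sigma}\|y(a_n)\|/m\le1$. The resulting state satisfies $P_\sigma y(b_n)=0$ and
\[
\|y(b_n)\|\le\|y(a_n)\|+\rho m\le2e^{-\sigma}\le1 .
\]
Since $\sigma^2=K\mu_n^2$, the free evolution after $b_n$ obeys \eqref{decay}. By
\eqref{lad} we get $\|y(a_{n+1})\|\le e^{-K\mu_{n+1}}$, and the induction continues. For a
ladder, $\mu_n\to\infty$ and $a_n\to\sup_nb_n$, so the last assertion follows from the
continuity of $y$.
\end{proof}

The next lemma hides a given low-frequency state from $\omega$ for a short time, without
changing its low frequencies. It uses the functional calculus of \cite{CGT} and the
standard cutoffs with controlled derivatives \cite[Sections 1.3--1.4]{Hor}.

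\begin{lemma}\label{hide}
There are $\kappa\ge1$ and $0<\delta\le d^2/8$, depending only on $\Omega$ and $\omega$,
with the following property. For each $\sigma\ge1$ and $z\in H_\sigma$ there is
$w\in H_{\kappa\sigma}$ such that
\[
P_\sigma w=z,\qquad\|w\|\le e^{\kappa\sigma}\|z\|,\qquad
\|\chi_\omega e^{sA}w\|\le e^{-2\sigma}\|z\|\quad(0\le s\le\delta/\sigma).
\]
\end{lemma}

\begin{proof}
By \eqref{spec}, the operator $Q=P_\sigma\chi_G$ on $H_\sigma$ is symmetric and satisfies
$Q\ge e^{-2C_0\sigma}$. Put $g=\chi_GQ^{-1}z$. Then $P_\sigma g=z$ and
$\|g\|^2=\langle Q^{-1}z,z\rangle\le e^{2C_0\sigma}\|z\|^2$.

Let $k=\lceil(C_0+7)\sigma\rceil\le(C_0+8)\sigma$ and $R=2e^2k/d\ge\sigma$. Let $f$ be the
convolution of $\chi_{[-2R,2R]}$ with $k$ copies of $\frac k{2R}\chi_{[-R/k,R/k]}$. This
function is even, takes values in $[0,1]$, equals $1$ on $[-R,R]$, and vanishes outside
$[-3R,3R]$. Also $\|f^{(j)}\|_\infty\le(k/R)^j$ for $j\le k$. Define
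\[
w=f(\sqrt A)g,\qquad\kappa=\frac{6e^2(C_0+8)}d,\qquad\delta=\frac{d^2}{64e^4(C_0+8)} .
\]
Then $w\in H_{3R}\subset H_{\kappa\sigma}$, $P_\sigma w=z$ and
$\|w\|\le\|g\|\le e^{\kappa\sigma}\|z\|$.

Let $0\le s\le\delta/\sigma$, so that $16sR^2\le k$. For $|\xi|\le3R$ and $j\le k$,
Cauchy's estimate on a disc of radius $R$ gives
$|\partial_\xi^je^{s\xi^2}|\le j!R^{-j}e^{16sR^2}\le(k/R)^je^k$. Hence
$f_s(\xi)=f(\xi)e^{s\xi^2}$ satisfies $\|f_s^{(k)}\|_\infty\le(2k/R)^ke^k=(d/e)^k$, and its
Fourier transform satisfies
\[
|\widehat{f_s}(r)|\le6R\,e^{-k}(d/|r|)^k .
\]
We have $e^{sA}w=\frac1{2\pi}\int_{\mathbb R}\widehat{f_s}(r)\cos(r\sqrt A)g\,dr$. By
\eqref{speed}, only $|r|\ge d$ contributes on $\omega$. Therefore
\[
\|\chi_\omega e^{sA}w\|\le\frac{6Rd}{\pi(k-1)}e^{-k}\|g\|
\le e^{5-k+C_0\sigma}\|z\|\le e^{-2\sigma}\|z\|.\qedhere
\]
\end{proof}

From now on we fix
\begin{equation}\label{const}
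\eta=\frac{\delta^2}{200\kappa^2},\qquad q=\frac{\delta}{8\eta}=\frac{25\kappa^2}\delta .
\end{equation}
Note that $q\ge25\kappa^2$, $\eta q^2\ge\kappa+2$ and $1/\eta\ge\kappa+2$. The following
lemma is the main step of the paper.

\begin{lemma}\label{main}
Let $0\le a<b\le T\le\infty$, with $b$ finite, and suppose that
\[
\int_a^bM(t)\,dt\ge e^{-\mu},\qquad 1/\eta\le\mu<\Lambda(a,T).
\]
Let $z\in H_{\eta\mu}$ and $\|z\|\le e^{\eta\mu}$. Then there is an adjoint solution
$\varphi$ on $[0,\infty)$ with
\[
P_{\eta\mu}\varphi(b)=z,\qquad\|\varphi(b)\|\le e^\mu,\qquad
\int_b^TM(t)\|\chi_\omega\varphi(t)\|\,dt\le3 .
\]
\end{lemma}

\begin{proof}
We may assume that $M=0$ on $(T,\infty)$. There are four steps.

\medskip
{\bf Step 1.} \emph{Choice of the times at which the solution is hidden.}
Call the passage from a pair $(t,\nu)$ to the pair $(t+2r,\nu^2r)$ a \emph{move} if
\[
r\ge2/\nu\qquad\text{and}\qquad\int_{t+r}^{t+2r}M\ge e^{-\nu^2r}.
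\]
A move requires $t+r<T$. Start from the pair $(b,\mu)$ and the triple $(a,b,\mu)$, and
append the triple $(t+r,t+2r,\nu^2r)$ at each move. The resulting sequence satisfies
\eqref{lad}. Since $\mu<\Lambda(a,T)$, we conclude that
\begin{equation}\label{block}
\text{no infinite succession of moves from $(b,\mu)$ has bounded times.}
\end{equation}

We define pairs $(b_n,\mu_n)$ recursively, starting with $(b_0,\mu_0)=(b,\mu)$, and we
write $\sigma_n=\eta\mu_n$. From $(b_n,\mu_n)$, make moves with $r=q/\nu$ for as long as
this is possible. Each of them multiplies $\nu$ by $q$ and advances the time by $2q/\nu$.
The total advance is at most $4q/\mu_n=\delta/(2\sigma_n)$. By \eqref{block}, there are
only finitely many such moves, possibly none. They end at a pair $(c_n,\nu_n)$ with
\begin{equation}\label{cn}
b_n\le c_n\le b_n+\frac\delta{2\sigma_n},\qquad\nu_n\ge\mu_n .
\end{equation}
Put
\[
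s_n=\inf\Big\{r\ge q/\nu_n:\ \int_{c_n+r}^{c_n+2r}M\ge e^{-\nu_n^2r}\Big\}.
\]
The inequality in braces fails at $r=q/\nu_n$, and both of its sides are continuous in
$r$. Hence $s_n>q/\nu_n$ and
\begin{equation}\label{gap}
\int_{c_n+r}^{c_n+2r}M\le e^{-\nu_n^2r}\qquad\text{for all finite }r\in[q/\nu_n,s_n].
\end{equation}
If $s_n=\infty$, we stop and put $b_{n+1}=\infty$. Otherwise $r=s_n$ gives a move, and we
put
\[
b_{n+1}=c_n+2s_n,\qquad\mu_{n+1}=\nu_n^2s_n .
\]
Then $\sigma_{n+1}\ge q\sigma_n$, so that $\sigma_n\ge25^n$ for all $n$. If the recursion
never stops, then $b_n\to\infty$ by \eqref{block}. In particular it stops when $T<\infty$.

\medskip
{\bf Step 2.} \emph{Successive modifications of the solution.}
Put $z_0=z$. Suppose that
\begin{equation}\label{ind}
z_n\in H_{\sigma_n},\qquad\|z_n\|\le e^{\sigma_n}.
\end{equation}
Apply Lemma \ref{hide} to $\sigma_n$ and $z_n$ to obtain $w_n$, and put
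$\varphi_n(t)=e^{(t-b_n)A}w_n$. Then $\|w_n\|\le e^{(\kappa+1)\sigma_n}$ and
\begin{equation}\label{hid}
\|\chi_\omega\varphi_n(t)\|\le e^{-\sigma_n}\qquad(b_n\le t\le b_n+\delta/\sigma_n).
\end{equation}
Since $w_n\in H_{\kappa\sigma_n}$, it follows from \eqref{cn} that
\begin{equation}\label{grow}
\|\varphi_n(t)\|\le\exp\big(3\kappa^2\sigma_n+\kappa^2\sigma_n^2(t-c_n)_+\big)
\qquad(t\ge0).
\end{equation}
If $r\ge q/\nu_n$, then $\sigma_n\le\eta\nu_n\le\eta\nu_n^2r/q$. As
$3\kappa^2/q+2\kappa^2\eta\le1$, we deduce that
\begin{equation}\label{grow2}
\|\varphi_n(t)\|\le e^{\eta\nu_n^2r}\qquad(r\ge q/\nu_n,\ t\le c_n+2r).
\end{equation}
If $s_n<\infty$, put $z_{n+1}=\varphi_n(b_{n+1})$. This vector lies in
$H_{\kappa\sigma_n}\subset H_{\sigma_{n+1}}$, and \eqref{grow2} with $r=s_n$ gives
$\|z_{n+1}\|\le e^{\sigma_{n+1}}$. Thus \eqref{ind} holds for $n+1$.

We claim that
\begin{equation}\label{own}
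\int_{b_n}^{b_{n+1}}M\|\chi_\omega\varphi_n\|\,dt\le4e^{-\sigma_n}.
\end{equation}
The interval in \eqref{hid} has length at most $1$, so it contributes at most
$e^{-\sigma_n}$. By \eqref{cn} and $q/\nu_n\le\delta/(8\sigma_n)$, the rest of
$(b_n,b_{n+1})$ lies in $(c_n+q/\nu_n,c_n+2s_n)$. Cover this set by the intervals
$[c_n+r,c_n+2r]$, where $r$ takes the values $2^iq/\nu_n\le s_n$, $i\ge0$, and also the
value $s_n$ if it is finite. By \eqref{gap} and \eqref{grow2}, each interval contributes at
most $e^{-\nu_n^2r/2}$. Their total is at most
$\sum_{i\ge0}e^{-2^i\sigma_n}+e^{-\sigma_n}\le3e^{-\sigma_n}$. This proves \eqref{own}.

\medskip
{\bf Step 3.} \emph{Effect of a modification on earlier times.}
Let $s_n<\infty$ and $\psi_{n+1}=\varphi_{n+1}-\varphi_n$. By construction
$\psi_{n+1}=(I-P_{\sigma_{n+1}})\varphi_{n+1}$, so \eqref{high} gives
\begin{equation}\label{pre}
\|\psi_{n+1}(t)\|\le\exp\big((\kappa+1)\sigma_{n+1}-\sigma_{n+1}^2(b_{n+1}-t)\big)
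\qquad(t\le b_{n+1}).
\end{equation}
Moreover $\sigma_{n+1}s_n=\eta(\nu_ns_n)^2\ge\eta q^2\ge\kappa+2$. Hence
\begin{equation}\label{pre2}
\|\psi_{n+1}(t)\|\le e^{-\sigma_{n+1}}e^{-(c_n+s_n-t)}\qquad(t\le c_n+s_n).
\end{equation}
On the remaining interval $(c_n+s_n,b_{n+1})$ the function $\psi_{n+1}$ may be large. But
by \eqref{gap} with $r=s_n$, the integral of $M$ over this interval is at most
$e^{-\mu_{n+1}}\le e^{-(\kappa+2)\sigma_{n+1}}$. Together with \eqref{pre}, \eqref{pre2}
and $M\le1$, this yields
\begin{equation}\label{past}
\int_0^{b_{n+1}}M\|\psi_{n+1}\|\,dt\le2e^{-\sigma_{n+1}}.
\end{equation}

\medskip
{\bf Step 4.} \emph{Summation.}
Put $\varphi=\varphi_0+\sum_{n\ge1}\psi_n$. If the sum is infinite, it converges locally
uniformly on $[0,\infty)$, by \eqref{pre2} and $b_n\to\infty$. So $\varphi$ is an adjoint
solution. Since $P_{\sigma_0}\psi_n=0$, we have $P_{\sigma_0}\varphi(b)=z$. By \eqref{pre2},
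\[
\|\varphi(b)\|\le e^{(\kappa+1)\sigma_0}+\sum_{n\ge1}e^{-\sigma_n}
\le e^{(\kappa+2)\sigma_0}\le e^\mu .
\]
On $(b_n,b_{n+1})$ write $\varphi=\varphi_n+\sum_{k>n}\psi_k$. Then \eqref{own} and
\eqref{past} give
\begin{align*}
\int_b^\infty M\|\chi_\omega\varphi\|\,dt
&\le\sum_{n\ge0}\int_{b_n}^{b_{n+1}}M\|\chi_\omega\varphi_n\|\,dt
+\sum_{k\ge1}\int_0^{b_k}M\|\psi_k\|\,dt\\
&\le6\sum_{n\ge0}e^{-25^n}\le3.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Condition \eqref{int} is equivalent to $F=\{0\}$. If it fails, then \eqref{cyl} fails for
large positive multiples of $e_1$. So the first assertion follows from (i) and (ii), which
we prove in turn.

\medskip
{\bf Step 1.} \emph{Proof of} (i).
Choose $B>0$ and $\tau_k\to\infty$ with $\Lambda(\tau_k,\infty)<B\tau_k$. For each $k$ there
is a ladder in $(\tau_k,\infty)$ with $\mu_0<B\tau_k$. Its first interval shows that
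$\int_{\tau_k}^\infty M(t)e^{Bt}dt\ge1$. Thus $\int_0^\infty M(t)e^{Bt}dt=\infty$, and
$F\subset H_{\sqrt B}$.

Suppose that $y(T;u,y_0)=0$ with $u\in\cU_M$, and let $z\in F\setminus\{0\}$. By
\eqref{dual}, $\langle y_0,z\rangle\le\int_0^TM\|\chi_\omega e^{tA}z\|\,dt$. The
corresponding integral over $(T,\infty)$ is positive, by \eqref{spec} and because $M$ does
not vanish almost everywhere there. This gives \eqref{cyl}.

Conversely, assume \eqref{cyl}, and fix $\sigma\ge1$ with $\sigma^2>KB$. If
$z\in H_\sigma\setminus F$, then $z$ has a nonzero component along some $e_j\notin F$. By
\eqref{spec}, the integral in \eqref{cyl} is then infinite. So the increasing open sets
\[
\Big\{z\in H_\sigma:\ \langle y_0,z\rangle<\int_0^nM\|\chi_\omega e^{tA}z\|\,dt\Big\},
\qquad n=1,2,\dots,
\]
cover the unit sphere of $H_\sigma$. By compactness, one of them contains it. For that $n$,
Lemma \ref{fin} gives an admissible control on $(0,n)$ with $P_\sigma y(n)=0$. Now let the
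state evolve freely. For large $k$,
\[
\|y(\tau_k)\|\le e^{-\sigma^2(\tau_k-n)}\|y(n)\|\le e^{-KB\tau_k}.
\]
Lemma \ref{up}, applied to the ladder in $(\tau_k,\infty)$, brings the state to zero in
finite time.

\medskip
{\bf Step 2.} \emph{Proof of} (ii).
Now $\Lambda(\tau,\infty)/\tau\to\infty$. Let $y_0\ne0$. By \eqref{dual}, it suffices to
find an adjoint solution on $[0,\infty)$ such that
\begin{equation}\label{obst}
\langle y_0,\varphi(0)\rangle\ne0,\qquad\int_0^\infty M\|\chi_\omega\varphi\|\,dt<\infty .
\end{equation}
Choose $j$ with $\langle y_0,e_j\rangle\ne0$. If
$\int_0^\infty M(t)e^{\lambda_jt}dt<\infty$, take $\varphi(t)=e^{\lambda_jt}e_j$.

Otherwise, since $\eta<1$, there are arbitrarily large integers $b$ with
$\int_{b-1}^bM\ge e^{-\mu}$, where $\mu=\lambda_jb/\eta$. For large such $b$ we have
$\eta\mu\ge\max\{1,\sqrt{\lambda_j}\}$ and $\mu<\Lambda(b-1,\infty)$. Apply Lemma
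\ref{main} with $a=b-1$, $T=\infty$ and $z=e^{\lambda_jb}e_j$. The integral in
\eqref{obst} is at most $be^\mu+3$. By \eqref{high},
\[
\|\varphi(0)-e_j\|\le e^{\mu-\eta^2\mu^2b},
\]
and the right-hand side tends to zero as $b\to\infty$. So \eqref{obst} holds once $b$ is
large enough.
\end{proof}

\begin{remark}
In \cite{CWY} the bound is positive almost everywhere. This does not make \eqref{L}
superfluous. Let $M$ satisfy \eqref{int} but not \eqref{L}, as in Corollary \ref{C}(ii)
with $\theta\ge2$, and let $\varphi$ be as in \eqref{obst}. The positive bound
$\widetilde M(t)=\max\{M(t),e^{-t}/(1+\|\varphi(t)\|)\}$ still satisfies \eqref{int} and
\eqref{obst}. Hence $\cN_{\widetilde M}\ne L^2(\Omega)$.
\end{remark}

\section{Proof of Theorem \ref{T2}}

For $\e>0$ we also need the size at time $T$ of the solution constructed above.

\begin{lemma}\label{end}
In Lemma \ref{main}, assume in addition that $T<\infty$, $0<\e<1$, $\mu<\Lambda_\e(a,T)$
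and $\mu\le\ln(1/\e)$. Then the solution constructed there satisfies
$\e\|\varphi(T)\|\le1$.
\end{lemma}

\begin{proof}
Put $\ell=\ln(1/\e)$. No $\e$-ladder in $(a,T)$ begins with $(a,b,\mu)$. So every pair
$(t,\nu)$ reached from $(b,\mu)$ by zero or more moves satisfies
$\nu^2(T-t)<\max\{2\nu,\ell\}$. For a further move from such a pair we have
\[
2\nu\le\nu^2r<\nu^2(T-t)<\max\{2\nu,\ell\},
\]
which forces $\nu^2r<\ell$. Consequently all these pairs satisfy $\nu\le\ell$ and
$\nu^2(T-t)\le2\ell$.

Since $T<\infty$, the recursion stops at some index $n$, and $\varphi=\varphi_n$. Apply the
last two inequalities to $(c_n,\nu_n)$, and use \eqref{grow} with $\sigma_n\le\eta\nu_n$.
We obtain $\|\varphi(T)\|\le\exp\big((3\kappa^2\eta+2\kappa^2\eta^2)\ell\big)\le e^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We take $K$ from Lemma \ref{up} and $\eta$ from \eqref{const}, and abbreviate
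$\cC=\cC(\tau,\e;y_0)$.

\medskip
{\bf Step 1.} \emph{The upper bound.}
Take a ladder in $(\tau,T)$ if $\e=0$, or an $\e$-ladder if $\e>0$. Apply Lemma \ref{up} to
the solution with initial state $e^{-K\mu_0}y_0$. If $\e=0$, then $y(T)=0$. If $\e>0$, then
\eqref{decay}, \eqref{elad} and $K\ge2$ give
\[
\|y(T)\|\le\exp\big(-K\max\{2\mu_k,\ln(1/\e)\}\big)\le\e\,e^{-K\mu_0}.
\]
Multiplying the state and the control by $e^{K\mu_0}$, we find $\cC\le e^{K\mu_0}$. This
proves (i).

\medskip
{\bf Step 2.} \emph{A first lower bound.}
For (ii) we may assume that $\cC<\infty$. By \eqref{dual}, every adjoint solution on
$[0,T]$ satisfies
\begin{equation}\label{low}
|\langle y_0,\varphi(0)\rangle|\le\e\|\varphi(T)\|
+\cC\int_\tau^TM\|\chi_\omega\varphi\|\,dt .
\end{equation}
The function $e^{-TA}y_0$ is nonzero and real analytic in $\Omega$, so
$\alpha=\|\chi_Ge^{-TA}y_0\|>0$. Put $g=\alpha^{-1}\chi_Ge^{-TA}y_0$. The formula
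$e^{-sA}=(4\pi s)^{-1/2}\int_{\mathbb R}e^{-r^2/(4s)}\cos(r\sqrt A)\,dr$ and \eqref{speed}
give the Gaussian estimate $\|\chi_\omega e^{-sA}g\|\le e^{-d^2/(4s)}$. Following the idea
of \cite{Miller}, we use $\varphi(t)=e^{-(T-t)A}g$ in \eqref{low}. For $\e\le\alpha/2$,
which we assume from now on, this gives
\begin{equation}\label{gauss}
\frac\alpha2\le\cC\int_\tau^TM(t)\exp\Big(-\frac{d^2}{4(T-t)}\Big)dt .
\end{equation}
In particular $\cC\ge\alpha/(2T)$.

\medskip
{\bf Step 3.} \emph{The exponential lower bound.}
Choose $j$ with $\gamma=|\langle y_0,e_j\rangle|e^{-\lambda_jT}>0$. Since $\tau_0>0$ or
$y_0=e_1$, there is $\mu_*$, independent of $M,\tau,\e$, such that all $\mu\ge\mu_*$
satisfy
\[
\eta\mu\ge\max\{1,\sqrt{\lambda_j}\},\qquad\gamma e^{\eta\mu}\ge4,\qquad
\|(I-P_{\eta\mu})y_0\|\,e^{\mu-\eta^2\mu^2\tau_0}\le1 .
\]
Let $\mu_*\le\mu<\Lambda_\e(\tau,T)$. We distinguish two cases.

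Suppose first that the integral of $M$ over the possibly empty interval $(\tau,T-2/\mu)$
is at most $e^{-\mu}$. Since $\eta\le d^2/8$, the integral in \eqref{gauss} is at most
$e^{-\mu}+\frac2\mu e^{-d^2\mu/8}\le3e^{-\eta\mu}$. Hence $\cC\ge\frac\alpha6e^{\eta\mu}$.

Otherwise there is $b\in(\tau,T-2/\mu)$ with $\int_\tau^bM=e^{-\mu}$. If $\e>0$, the single
triple $(\tau,b,\mu)$ is not an $\e$-ladder, and so $2\mu<\mu^2(T-b)<\ln(1/\e)$. Apply
Lemma \ref{main} with $a=\tau$ and $z=e^{\eta\mu}e_j$, together with Lemma \ref{end} if
$\e>0$. We get $\e\|\varphi(T)\|\le1$ and
\[
\int_\tau^TM\|\chi_\omega\varphi\|\,dt\le e^{-\mu}\|\varphi(b)\|+3\le4 .
\]
By \eqref{high} and $\tau_0\le b\le T$, we also have
$|\langle y_0,\varphi(0)\rangle|\ge\gamma e^{\eta\mu}-1$. Thus \eqref{low} gives
$4\cC\ge\gamma e^{\eta\mu}-2\ge\frac\gamma2e^{\eta\mu}$.

In both cases $\cC\ge\min\{\alpha/6,\gamma/8\}e^{\eta\mu}$. If $\Lambda_\e(\tau,T)>\mu_*$,
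let $\mu$ increase to $\Lambda_\e(\tau,T)$. If not, use $\cC\ge\alpha/(2T)$. This proves
(ii) with $c=\min\{\alpha/6,\ \gamma/8,\ \alpha e^{-\eta\mu_*}/(2T)\}$. The estimate for
$\cC_M$ follows from (i), and from (ii) with $y_0=e_1$ and $\tau_0=0$.
\end{proof}

\section{Proof of Corollary \ref{C}}

We need one upper and one lower estimate for $\Lambda$.

\begin{lemma}\label{meas}
Let $\mu\ge1$, and suppose that $E=\{t\in(\tau,T):M(t)\ge e^{-\mu}\}$ has measure at least
$1/\mu$. Then there is a ladder in $(\tau,T)$ with $\mu_0=12\mu$.
\end{lemma}

\begin{proof}
Put $\mu_n=12\cdot2^n\mu$, so that $\sum_n3/\mu_n=1/(2\mu)<|E|$. We can therefore choose a
bounded sequence $\tau=a_0<b_0<a_1<\dots<T$ with
\[
|E\cap(a_n,b_n)|=1/\mu_n,\qquad|E\cap(b_n,a_{n+1})|=2/\mu_n .
\]
Then $a_{n+1}-b_n\ge2/\mu_n=\mu_{n+1}/\mu_n^2$ and
$\int_{a_n}^{b_n}M\ge e^{-\mu}/\mu_n\ge e^{-\mu_n}$.
\end{proof}

\begin{lemma}\label{win}
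Suppose that on $(\tau,\infty)$ the bound $M$ vanishes outside a locally finite family of
disjoint compact intervals $W_i$, numbered consecutively from left to right, with right
endpoints $r_i$. For every ladder in $(\tau,\infty)$ there are an index $i$ with
$r_i\ge\tau$ and an integer $p\ge0$ such that $W_{i+p}$ belongs to the family and
\[
\ln\mu_0\ge2^{-p}\ln\frac2{|W_{i+p}|}-\sum_{n=1}^p2^{-n}\ln r_{i+n}.
\]
\end{lemma}

\begin{proof}
Shrink each $[a_n,b_n]$ to the convex hull of its intersection with $\bigcup W_i$. The
result is still a ladder, and all its endpoints lie in $\bigcup W_i$. These endpoints
converge, so there is a first $p$ for which $b_p$ and $a_{p+1}$ lie in the same interval
$W_m$. By \eqref{lad}, $|W_m|\ge\mu_{p+1}/\mu_p^2\ge2/\mu_p$.

Put $i=m-p$. The points $b_0,\dots,b_p$ lie in distinct intervals, so
$\tau\le b_n\le r_{i+n}$ for $0\le n\le p$. By \eqref{lad} again,
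$\mu_n\le\mu_{n-1}^2r_{i+n}$ for $1\le n\le p$. Take logarithms, multiply by $2^{-n}$ and
sum over $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
{\bf Step 1.} \emph{Proof of} (i).
It suffices to show that \eqref{int} implies \eqref{L}. If $M$ is nonincreasing, then
\eqref{int} gives $M(n)\ge e^{-2\lambda_1n}$ for infinitely many integers $n$. So under
either hypothesis there is $B\ge1$ such that $M\ge e^{-Bn}$ on $(n-1,n)$ for infinitely many
$n$. For these $n$, Lemma \ref{meas} gives $\Lambda(n-1,\infty)\le12Bn$.

\medskip
{\bf Step 2.} \emph{Proof of} (ii).
Let $W_i=[\theta^i,\theta^i+e^{-\beta\theta^i}]$. For large $i$, consecutive intervals are
at distance at least $1$. Each contributes at least $1$ to the integral in \eqref{int}, so
that integral diverges.

Let $\theta<2$ and let $i$ be large. Put $\mu_0=\beta\theta^i\ge2$ and
$\mu_n=\mu_0^{2^n}$, and use $W_{i+n}$ as the $n$th interval. Since
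$\mu_n\ge2^n\mu_0\ge\beta\theta^{i+n}$, the conditions \eqref{lad} hold. Because
$\theta<2$, some $n$ satisfies $\mu_n\ge12e^{\beta\theta^{i+n}}=12/|W_{i+n}|$. From that
index on, use instead the ladder inside $W_{i+n}$ given by Lemma \ref{meas} with
$\mu=\mu_n/12$. This shows that $\Lambda(\theta^i,\infty)\le\beta\theta^i$, so \eqref{L}
holds.

Let $\theta\ge2$ and let $\tau$ be large. In Lemma \ref{win} we have $r_i\le2\theta^i$.
Hence $\theta^i\ge\tau/2$ and
\[
\ln\mu_0\ge2^{-p}\beta\theta^{i+p}-\sum_{n\ge1}2^{-n}\ln(2\theta^{i+n})
\ge\beta\theta^i-\ln(2\theta^{i+2}).
\]
Therefore $\Lambda(\tau,\infty)\ge\inf_{x\ge\tau/2}e^{\beta x}/(2\theta^2x)$, and \eqref{L}
fails. In both cases Theorem \ref{T1} gives the conclusion.

\medskip
{\bf Step 3.} \emph{Proof of} (iii).
For small $h$, Lemma \ref{win} applies with $p\le k-1$ and $r_i\le T$. It gives
$\Lambda(0,T)\ge h^{-1/2^{k-1}}/\max\{1,T\}$.

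For the opposite inequality, choose $D\ge12$ with $2/D\le t_{i+1}-t_i$ for all $i<k$. Put
$\mu_n=Dh^{-2^{n+1-k}}$ for $0\le n\le k-1$, so that $\mu_{n+1}/\mu_n^2=1/D$ for
$n\le k-2$ and $\mu_{k-1}=D/h$. For $n\le k-2$, take $(a_n,b_n)=(t_{n+1},t_{n+1}+h)$. From
the index $k-1$ on, use the ladder in $(t_k,t_k+h)$ given by Lemma \ref{meas} with
$\mu=D/(12h)$. For small $h$ all conditions in \eqref{lad} hold, so
$\Lambda(0,T)\le Dh^{-1/2^{k-1}}$. Theorem \ref{T2} now gives (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ}
{\sc J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang}, {\em Observability inequalities and
measurable sets}, J. Eur. Math. Soc., 16 (2014), pp.~2433--2475.

\bibitem{BHT}
{\sc V.~Boulard, A.~Hayat, and E.~Tr\'elat}, {\em Optimal geometric barriers for weighted
observability of heat semigroups on metric measure spaces}, arXiv:2607.13279 (2026).

\bibitem{CGT}
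{\sc J.~Cheeger, M.~Gromov, and M.~Taylor}, {\em Finite propagation speed, kernel estimates
for functions of the Laplace operator, and the geometry of complete Riemannian manifolds},
J. Differential Geom., 17 (1982), pp.~15--53.

\bibitem{CWY}
{\sc N.~Chen, Y.~Wang, and D.-H.~Yang}, {\em Time-varying bang-bang property of minimal
controls for approximately null-controllable heat equations}, arXiv:1703.00658 (2017).

\bibitem{Conti}
{\sc R.~Conti}, {\em Contributions to linear control theory}, J. Differential Equations, 1
(1965), pp.~427--445.

\bibitem{FI}
{\sc A.~V. Fursikov and O.~Yu. Imanuvilov}, {\em Controllability of Evolution Equations},
Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Hor}
{\sc L.~H\"ormander}, {\em The Analysis of Linear Partial Differential Operators I},
Springer, Berlin, 1983.

\bibitem{JL}
{\sc D.~Jerison and G.~Lebeau}, {\em Nodal sets of sums of eigenfunctions}, in Harmonic
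Analysis and Partial Differential Equations, University of Chicago Press, 1999,
pp.~223--239.

\bibitem{LL}
{\sc C.~Laurent and M.~L\'eautaud}, {\em Observability of the heat equation, geometric
constants in control theory, and a conjecture of Luc Miller}, Anal. PDE, 14 (2021),
pp.~355--423.

\bibitem{LR}
{\sc G.~Lebeau and L.~Robbiano}, {\em Contr\^ole exact de l'\'equation de la chaleur}, Comm.
Partial Differential Equations, 20 (1995), pp.~335--356.

\bibitem{LZ}
{\sc G.~Lebeau and E.~Zuazua}, {\em Null-controllability of a system of linear
thermoelasticity}, Arch. Rational Mech. Anal., 141 (1998), pp.~297--329.

\bibitem{Miller}
{\sc L.~Miller}, {\em Geometric bounds on the growth rate of null-controllability cost for
the heat equation in small time}, J. Differential Equations, 204 (2004), pp.~202--226.

\bibitem{PW}
{\sc K.~D. Phung and G.~Wang}, {\em An observability estimate for parabolic equations from a
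measurable set in time and its applications}, J. Eur. Math. Soc., 15 (2013), pp.~681--703.

\bibitem{PWX}
{\sc K.~D. Phung, G.~Wang, and Y.~Xu}, {\em Impulse output rapid stabilization for heat
equations}, J. Differential Equations, 263 (2017), pp.~5012--5041.

\bibitem{PWZ}
{\sc K.~D. Phung, G.~Wang, and X.~Zhang}, {\em On the existence of time optimal controls for
linear evolution equations}, Discrete Contin. Dyn. Syst. Ser. B, 8 (2007), pp.~925--941.

\bibitem{PZ}
{\sc E.~Priola and J.~Zabczyk}, {\em Null controllability with vanishing energy}, SIAM J.
Control Optim., 42 (2003), pp.~1013--1032.

\bibitem{SB}
{\sc W.~E. Schmitendorf and B.~R. Barmish}, {\em Null controllability of linear systems with
constrained controls}, SIAM J. Control Optim., 18 (1980), pp.~327--345.

\bibitem{Wang08}
{\sc G.~Wang}, {\em $L^\infty$-null controllability for the heat equation and its
consequences for the time optimal control problem}, SIAM J. Control Optim., 47 (2008),
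pp.~1701--1720.

\bibitem{WangXu}
{\sc G.~Wang and Y.~Xu}, {\em Equivalence of three different kinds of optimal control
problems for heat equations and its applications}, SIAM J. Control Optim., 51 (2013),
pp.~848--880.

\bibitem{WangZhang}
{\sc G.~Wang and Y.~Zhang}, {\em Decompositions and bang-bang properties}, Math. Control
Relat. Fields, 7 (2017), pp.~73--170.

\bibitem{WZ26}
{\sc M.~Wang and C.~Zhang}, {\em Observability from measurable sets for heat equations with
bounded space-time potentials}, arXiv:2611.16811 (2026).

\end{thebibliography}

\end{document}
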